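# Minimax Nash Regret in Decentralized Online Learning of Coalition Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selfish agents who do not know their preferences must discover them by forming coalitions and observing the results. For $n$ agents playing a symmetric additively separable hedonic game over $T$ rounds with bandit feedback, Cohen and Agmon (2026) state a decentralized Nash regret bound of $\tilde O(n^4\sqrt T)$ for mixed strategies. We give a decentralized algorithm with Nash regret $\tilde O(n^{3/2}\sqrt T)$. It plays pure strategies, so the guarantee covers the partitions that actually form. For these partitions we prove a lower bound that matches up to logarithmic factors once $T$ exceeds a fixed polynomial in $n$, even for centralized algorithms. The optimal rate is attained in quasi-polynomial time, and every fixed exponent of $n$ above $3/2$ is attained in polynomial time.

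## 1 Introduction

Students in a large course split into study groups every week. A student sees who came to her table and can judge how useful the session was, but she cannot tell how much each classmate contributed. Trying other groups is the only way to find out, and every trial risks a week in which somebody would have been much better off elsewhere. How much instability must the class endure in order to learn?

Cohen and Agmon (2026) model such situations as repeated *additively separable hedonic games* (ASHGs) with unknown symmetric preferences. They measure instability by *Nash regret*, the sum over rounds of the largest gain available from a unilateral move. Their main theorem states a bound of $\tilde O(n^4\sqrt T)$. It leaves open the correct dependence on the number of agents. It also concerns mixed strategies, which can be stable even when the partitions drawn from them are not.

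**Our Contributions.** We determine the minimax Nash regret of the realized partitions, up to logarithmic factors, for long horizons.

1. For every $L\le\lceil\log_2n\rceil$, we give a decentralized algorithm with regret $\tilde O(n^{3/2+1/L}\sqrt T)$ and running time $n^{O(L)}\mathrm{poly}(T)$ (Theorem 4.1). The largest $L$ yields $\tilde O(n^{3/2}\sqrt T)$ for all $n$ and $T$.
2. For $T\ge n^{23}$, every algorithm has regret $\Omega(n^{3/2}\sqrt T/\log^{10}T)$ on some game, even if it controls all agents and sees all their feedback (Theorem 5.1).

Our agents have only the observations granted in the original model. Unlike those of Cohen and Agmon, they also use their coalition choices to signal to one another (Remark 2).

## 2 Related Work

Symmetric ASHGs have Nash stable partitions (Bogomolnaia and Jackson 2002), although finding one is PLS-complete (Gairing and Savani 2019). Learning Nash stability has been studied with shared data (Cohen and Agmon 2025b), from offline data (Cohen 2026), and in the decentralized model adopted here (Cohen and Agmon 2025a, 2026). Decentralized methods for congestion games (Cui et al. 2022; Dadi et al. 2024) and Markov potential games (Etesami 2026) address other classes and have slower rates in $T$. Table 1 compares the bounds.

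**Table 1.** Decentralized bounds under bandit feedback. The first three rows are as reported by Cohen and Agmon (2026).¹

| Source | Nash regret | Evaluated on |
|---|---|---|
| Cui et al. (2022) | $\tilde O(n^4T^{5/6})$ | mixed strategies |
| Dadi et al. (2024) | $\tilde O(n^{2.8}T^{4/5})$ | mixed strategies |
| Cohen and Agmon (2026) | $\tilde O(n^4\sqrt T)$ | mixed strategies |
| Theorem 4.1 | $\tilde O(n^{3/2}\sqrt T)$ | realized partitions |
| Theorem 5.1 | $\tilde\Omega(n^{3/2}\sqrt T)$ | realized partitions |

Our algorithm borrows several ideas. Signalling through actions comes from multiplayer bandits (Boursier and Perchet 2019). Adding a common bonus to the potential comes from the centralized Nash-UCB method of Cui et al. (2022), and our determinant arguments are standard (Abbasi-Yadkori et al. 2011). The main obstacle is that adaptively chosen queries can cost a polynomial factor in linear bandits (Jin 2026). Like Auer (2002) and Cesa-Bianchi et al. (2009), we keep a regression's design independent of its noise. Our way of doing so draws on mistake-driven updates (Hardt and Rothblum 2010), reusable holdouts (Dwork et al. 2015), and random thresholds for replicability (Impagliazzo et al. 2022).

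Our lower bound hides a long improving path, in the spirit of Aldous (1983). It encodes the path with pairwise interactions, as in Schäffer and Yannakakis (1991), using the intervals of Fenwick (1994). Information is concealed by moment matching (Cai and Low 2011; Bogdanov et al. 2016), with distributions supported on squares as in Špalek (2008).

¹ We quote their main bound as stated. We could not verify its proof, since their inequality (87) bounds a sum of $T$ terms, each at least $1$, by $1/T$. Nothing below relies on it.

## 3 Preliminaries

There are $n\ge2$ agents and $n$ labelled candidate coalitions. In each of $T$ rounds, the agents simultaneously pick labels, forming an *assignment* $x\in[n]^n$. Each pair $\{i,j\}$ draws a common valuation in $[-1,1]$ from a fixed unknown distribution with mean $d_{ij}$, independently across pairs and rounds. Agent $i$ observes the members of her coalition and the sum of her valuations for them. In a *decentralized* algorithm she acts on this history, her private coins, her index, $n$ and $T$. A *centralized* algorithm chooses $x$ and observes all $n$ sums.

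Let $D=\binom n2$, and let $\psi_i(x)\in\{0,1\}^D$ indicate the pairs $\{i,j\}$ with $x_j=x_i$. Agent $i$'s mean utility is $d_i(x)=\langle\psi_i(x),d\rangle$. Define
$$\mathrm{gap}(x)=\max_{i,\ell\in[n]}\big[d_i(x_{-i},\ell)-d_i(x)\big]\in[0,n],\qquad \mathcal R^T=\sum_{t=1}^T\mathrm{gap}(x^t).$$
We call $\mathcal R^T$ the *realized Nash regret*. An assignment is $\varepsilon$-Nash stable if its gap is at most $\varepsilon$.

**Remark 1 (Realized and Mixed Regret).** Cohen and Agmon evaluate the gap of a mixed strategy $\varphi$, taking the expectation inside the maximum. That quantity is at most $\mathbb E_{x\sim\varphi}\,\mathrm{gap}(x)$, and the two coincide for pure strategies. Our upper bound therefore holds for their regret as well. As they observe, uniform randomization is always an exact mixed equilibrium. A lower bound is thus possible only for a stricter notion such as $\mathcal R^T$.

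### 3.1 Potentials and Signals

For $\theta\in\mathbb R^D$, let $\Phi_\theta(x)=\sum_{i<j:\,x_i=x_j}\theta_{ij}$ and $\mathrm{err}(x)=\max_i|\langle\psi_i(x),\theta-d\rangle|$. Let $\mathcal B(x,r)$ be the Hamming ball of radius $r$ around $x$, so $|\mathcal B(x,r)|\le n^{2r}$. If $x'$ differs from $x$ only at $i$, then $\Phi_\theta(x')-\Phi_\theta(x)=\langle\psi_i(x')-\psi_i(x),\theta\rangle$. Hence
$$\mathrm{gap}(x)\le\max_{x'\in\mathcal B(x,1)}\big[\Phi_\theta(x')-\Phi_\theta(x)+\mathrm{err}(x')+\mathrm{err}(x)\big].\tag{1}$$

**Remark 2 (Signalling).** All agents can broadcast one bit each in a single round. Each picks label $1$ or $2$ according to her bit, and the membership of her coalition reveals every other bit. We count these rounds in $T$ and charge each of them regret $n$. As in the original model, all agents are assumed to follow the algorithm.

## 4 Distributed Screened Local Search Algorithm

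We now present *Decentralized Screened Local Search* (DSLS). The agents maintain a common predictor of their preferences (Section 4.1). They compute a local optimum of its potential and test the predictions nearby, from coarse accuracy to fine (Section 4.2). Private holdout samples let them skip almost all of these tests (Section 4.3).

Fix $\delta\in(0,1)$ and an integer $1\le L\le\lceil\log_2n\rceil$. For a sufficiently large absolute constant $C_0$, set
$$\Lambda=\lceil C_0L\log(nT/\delta)\rceil,\qquad \bar M=n^2\Lambda,\qquad \beta=\sqrt{2\bar M},\qquad \gamma=n^{2/L}\ge2,$$
$$\varepsilon_k=\gamma^{L-k}\Lambda^2\sqrt{\gamma n^3/T},\qquad \eta_k=\frac{\varepsilon_k}{4\Lambda+3}\qquad(0\le k\le L).$$
Note that $\varepsilon_0=n^2\varepsilon_L$, and that $\varepsilon_0/\beta$ and all $\eta_k$ are at least $T^{-1/2}$.

**Algorithm 1 (DSLS).** If $T\le n^3$, every agent stays alone. Otherwise, repeat the following *epoch* while there are fewer than $\bar M$ records, and stay alone if that limit is reached.

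1. Compute $\theta$, $A$ and $B$ from the records by (3), and find an assignment $z$ satisfying (4).
2. *Exploration.* If $B(z)>\varepsilon_0$, pick $i$ maximizing $\|\psi_i(z)\|_{A^{-1}}$. Record a reading of $(i,z)$ with accuracy $B(z)/\beta$, and end the epoch.
3. *Testing.* For each scale $k=1,\dots,L$, test the pairs $(i,x)\in[n]\times\mathcal X_k$ in lexicographic order. At the first failure, record the test's reading and end the epoch.
4. If all tests pass, play $z$ in all remaining rounds.

### 4.1 The Prediction Step

To *measure* $(i,x)$ with accuracy $\eta$, the agents play $x$ for $\lceil8n\Lambda/\eta^2\rceil$ rounds and agent $i$ averages her feedback. By Hoeffding's lemma, the error is sub-Gaussian with variance proxy $\eta^2/(8\Lambda)$. For independent errors $\zeta_s$ and fixed coefficients with $\sum_s\alpha_s^2\le1$, this gives
$$\Pr\Big[\Big|\sum_s\alpha_s\zeta_s\Big|>\eta/2\Big]\le2e^{-\Lambda}.\tag{2}$$
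A *reading* $y$ is a measurement rounded to the nearest multiple of $\eta$. It is *accurate* if $|y-d_i(x)|\le\eta$. A *record* is a publicly known triple $(\psi,y,\eta)$ with $\psi=\psi_i(x)$. Summing over the records, define
$$A=I+\sum\frac{\psi\psi^\top}{\eta^2},\qquad\theta=A^{-1}\sum\frac{\psi y}{\eta^2},\qquad B(x)=\beta\max_i\|\psi_i(x)\|_{A^{-1}}.\tag{3}$$

**Lemma 4.1.** *Suppose every record is accurate and has $\eta\ge T^{-1/2}$. Suppose also that each satisfies $\|\psi\|_{A^{-1}}\ge\eta$ or $|y-\langle\psi,\theta\rangle|\ge2\eta$ just before its insertion. Then there are always fewer than $\bar M$ records, and $\mathrm{err}(x)\le B(x)$ for all $x$.*

*Proof.* The function $J(\vartheta)=\|\vartheta\|^2+\sum(y-\langle\psi,\vartheta\rangle)^2/\eta^2$ equals $J(\theta)+\|\vartheta-\theta\|_A^2$. After $M$ records, $J(d)\le D+M$.

For a new record put $w=\|\psi\|_{A^{-1}}/\eta$ and $r=(y-\langle\psi,\theta\rangle)/\eta$. Its insertion multiplies $\det A$ by $1+w^2$ and raises $\min J$ by $r^2/(1+w^2)$. Let $M_1$ count the records with $w\ge1$. Then $2^{M_1}\le\det A\le(1+MnT/D)^D$. Every other record raises $\min J$ by at least $2$, so $2(M-M_1)\le D+M$. Thus
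$$M\le D+2D\log_2(1+MnT/D).$$
At $M=\bar M$ this would give $\Lambda\le\frac12+\log_2(1+4n\Lambda T)$, which is false. Finally, $\|d-\theta\|_A^2\le D+M\le\beta^2$, and Cauchy–Schwarz gives the error bound. ∎

### 4.2 The Local Search Step

Let $b(x)=B(x)$ if $B(x)>\varepsilon_0$, and $b(x)=0$ otherwise. By a fixed deterministic local search, every agent computes the same $z$ with
$$\Phi_\theta(x)+b(x)\le\Phi_\theta(z)+b(z)+\varepsilon_L\quad\text{for all }x\in\mathcal B(z,L+1).\tag{4}$$
Put $\Delta(x)=\Phi_\theta(z)+\varepsilon_L-\Phi_\theta(x)$ and
$$\mathcal X_k=\{x\in\mathcal B(z,L+1-k):\Delta(x)\le\varepsilon_{k-1}\}\qquad(1\le k\le L+1).$$
In particular, $\mathcal X_{L+1}=\{z\}$. The balls shrink so that each scale certifies that the assignments tested at the next scale are nearly stable.

**Lemma 4.2.** *Assume $\mathrm{err}\le B$ everywhere.*

*(a) If $B(z)>\varepsilon_0$, then $\mathrm{gap}(z)\le4B(z)$.*

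*(b) Let $B(z)\le\varepsilon_0$ and $0\le k\le L$. If $\mathrm{err}\le\varepsilon_h$ on $\mathcal X_h$ for every $1\le h\le k$, then $\mathrm{gap}\le3\varepsilon_k$ on $\mathcal X_{k+1}$.*

*Proof.* (a) We have $\mathrm{err}(x')\le b(x')+\varepsilon_0$, so (1) and (4) give $\mathrm{gap}(z)\le\varepsilon_L+\varepsilon_0+2B(z)$.

(b) Now (4) says that $0\le b\le\Delta$ on $\mathcal B(z,L+1)$. We claim that for $0\le h\le k$,
$$\mathrm{err}(x)\le\max\{\varepsilon_h,\Delta(x)\}\quad\text{on }\mathcal B(z,L+1-h).$$
For $h=0$ this follows from $B\le\max\{\varepsilon_0,b\}$. For $h\ge1$, either $x\in\mathcal X_h$ and the hypothesis applies, or $\Delta(x)>\varepsilon_{h-1}$ and the claim for $h-1$ applies.

Let $x\in\mathcal X_{k+1}$ and $x'\in\mathcal B(x,1)$. The bracket in (1) equals $\Delta(x)+\mathrm{err}(x)+[\mathrm{err}(x')-\Delta(x')]$. Each of these three terms is at most $\varepsilon_k$. ∎

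### 4.3 The Screening Step

For each scale $k$, agent $i$ keeps a private *holdout* list of unrounded measurements $(\psi_s,\bar y_s)$, which persists across epochs. On her $n-1$ coordinates, let $V=\lambda I+\sum_s\psi_s\psi_s^\top$ with $\lambda=\eta_k^2/(4n)$. A *test* of $(i,x)$ at scale $k$ proceeds as follows, where $\psi=\psi_i(x)$ and $p=\langle\psi,\theta\rangle$.

1. Draw $G\in\{0,1,\dots\}$ with $\Pr[G\ge g]=2^{-g}$, and set $\Theta=(4(\Lambda-G)+2)\eta_k$.
2. If $\|\psi\|_{V^{-1}}>1$, measure $(i,x)$ with accuracy $\eta_k$ and append the result to the holdout.
3. Compute $\hat y=\psi^\top V^{-1}\sum_s\psi_s\bar y_s$. If $|\hat y-p|\le\Theta-2\eta_k$, the test passes.
4. Otherwise take a fresh reading $y$ with accuracy $\eta_k$. The test fails exactly when $|y-p|>\Theta$.

With high probability, the holdout only skips readings that would have passed anyway. Its noise then has no influence on which tests come later, so it can be reused as if those tests had been fixed in advance.

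**Lemma 4.3.** *Run DSLS without stopping at round $T$. With probability at least $1-\delta$:*

*(a) all readings are accurate, every failed test has $|y-p|\ge2\eta_k$, and every passed test has $|d_i(x)-p|\le\varepsilon_k$;*

*(b) at most $9\bar M$ measurements, including readings, are made at each scale.*

*Proof.* (Sketch) We couple DSLS with a run that takes a reading in every test and has no holdouts. The geometric threshold ensures that a test close to failing does fail with probability at least $1/2$. The full proof is in Appendix A. ∎

**Remark 3 (Decentralized Execution).** The records determine $z$ and the lists of tests. At the start of a scale, each agent draws the thresholds for her own tests. Each then broadcasts the index of her first pending test that needs a measurement, if any. All tests before the least announced index pass, and that measurement is carried out. Its owner announces whether the test has failed and, if so, the reading. The exchange is then repeated. Exploration readings are broadcast likewise. Indices and readings have $O(\Lambda)$ bits, so signalling takes $O(\Lambda)$ rounds per measurement, plus $O(L\Lambda)$ per epoch.

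### 4.4 Nash Regret Analysis of DSLS

**Theorem 4.1.** *With probability at least $1-\delta$, DSLS has*
$$\mathcal R^T=O\big(L^3\,n^{3/2+1/L}\sqrt T\,\log^2(nT/\delta)\big),$$
*and each agent uses $n^{O(L)}\mathrm{poly}(T,\log(1/\delta))$ arithmetic operations.*

*Proof.* The singleton partition has gap at most $1$. If $T\le n^3$, the regret is therefore at most $T\le n^{3/2}\sqrt T$.

Let $T>n^3$, and assume the event of Lemma 4.3. Exploration records have $\|\psi\|_{A^{-1}}=\eta$, and all other records come from failed tests. Lemma 4.1 applies, so the algorithm reaches step 4 within $\bar M$ epochs. Stopping at round $T$ only removes regret. We bound four contributions using Lemma 4.2, charging $n$ for the ceiling in the length of each measurement.

- Each of at most $\bar M$ explorations costs at most $n+32n\Lambda\beta^2/\varepsilon_0=n+64n\Lambda^2/\varepsilon_L$.
- Each of at most $9\bar M$ measurements at scale $k$ costs at most $n+24n\Lambda\varepsilon_{k-1}/\eta_k^2=n+O(\gamma n\Lambda^3/\varepsilon_k)$.
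- Signalling takes $O(L\bar M\Lambda)$ rounds, each costing at most $n$.
- Step 4 costs at most $3\varepsilon_LT$.

Since $\sum_k1/\varepsilon_k\le2/\varepsilon_L$ and $n^3\le\sqrt{n^3T}$,
$$\mathcal R^T=O\big(Ln^3\Lambda^2+\gamma n^3\Lambda^4/\varepsilon_L+\varepsilon_LT\big)=O\big(L\Lambda^2\sqrt{\gamma n^3T}\big).$$

For the running time, $\|\theta\|^2\le J(\theta)\le\beta^2$ and $B\le\beta\sqrt n$, so $|\Phi_\theta+b|\le2n\beta$. Each local search thus makes at most $4n\beta/\varepsilon_L$ improvements, each found by scanning $n^{O(L)}$ assignments. Each epoch has $n^{O(L)}$ tests. ∎

#### 4.4.1 Discussion: Regret, Samples and Running Time

Constant $L$ gives polynomial time, and already $L=1$ improves the exponent from $4$ to $5/2$. With $L=\lceil\log_2n\rceil$ we have $n^{1/L}\le2$, so the regret is $\tilde O(n^{3/2}\sqrt T)$. Some realized partition is then $\varepsilon$-Nash stable within $\tilde O(n^3/\varepsilon^2)$ rounds, compared with the $\tilde O(n^8/\varepsilon^2)$ stated by Cohen and Agmon for mixed strategies.

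## 5 A Matching Lower Bound

We construct games in which reaching an $\varepsilon$-stable partition takes about $n$ stages. Each stage requires finding one agent among about $n$, and checking a candidate takes about $n/\varepsilon^2$ rounds. A learner may skip $s$ stages, but each round of her next search then has gap of order $s\varepsilon$. Either way, she pays about $n^3/\varepsilon$.

Let $T\ge n^{23}$. For a sufficiently large absolute constant $C_1$, set
$$\kappa=\lceil C_1\log T\rceil,\qquad\varepsilon=\kappa^{-10}\sqrt{n^3/T}\le n^{-10}.$$
Assume for now that $n\ge\kappa^6$. Let $R=2^H$ be the largest power of two with $12\kappa^3R\le n$. Then $R\ge4\kappa^2$ and $\kappa\ge14H+31$.

### 5.1 The Hidden Counter

**Stages.** Stage $k\in[R]$ has *level* $j=\nu(k)$, the exponent of $2$ in $k$, and integer interval $I_k=(k-2^j,k]$. Its *children* are the stages $k-2^i$ for $0\le i<j$. Their intervals partition $I_k\setminus\{k\}$. Let $\mathrm{Pre}(k)$ consist of the positive integers obtained from $k$ by clearing its lowest nonzero bit one or more times. Let $\mathrm{Anc}(k)=\{p>k:k\in I_p\}$.

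**Variables.** Each level $j$ has binary *rows* $r_{j,a}$ for $a\in[R]$. A stage $k$ of level $j$ owns the following binary variables:

- a *guard* $y_k$;
- *keys* $w_{k,i}$ for $0\le i<j$;
- *columns* $c_{k,i,b}$, arranged in groups $i\in[2^j]$, with $b\in[\kappa^2]$.

There are at most $(\kappa^2+2)(H+1)R\le n/4$ variables. Write
$$\rho_j=\sum_ar_{j,a},\quad F_{k,i}=\sum_bc_{k,i,b},\quad F_k=\sum_iF_{k,i},\quad D_k=\sum_{p\in\mathrm{Pre}(k)}(1-y_p)+\sum_{p\in\mathrm{Anc}(k)}y_p.$$
Two variables *conflict* if they are rows of one level, columns of one group, or owned by different stages of one level. A state is *admissible* if no two conflicting variables are on and, in each stage, the occupied groups form a prefix. A *cell* is a pair $(k,a)\in[R]^2$. It is *active* in an admissible state if $r_{\nu(k),a}=1$ and $F_k\ge1$.

**Hidden data.** Each stage has an independent uniform address $a_k\in[R]$. The cell $(k,a_k)$ is *true*, and the other cells are *decoys*. Given the addresses, each cell has independent *blocks* $e_{k,a,i}\in\{0,1\}^{\kappa^2}$, one for each group.

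The first block is all zeros in a true cell and all ones in a decoy. For each later block, draw $Z$ with $Z+\kappa\sim\mathrm{Bin}(2\kappa,\frac12)$, conditioned on $Z$ being odd in a true cell and even in a decoy. Then place $Z^2$ zeros uniformly at random.

Every true block contains a zero. A later decoy block is all ones with probability $2\binom{2\kappa}\kappa4^{-\kappa}\ge1/\kappa$. Call the data *well formed* if every $\kappa^2$ consecutive blocks of every decoy include an all-ones block. This fails with probability at most $n^2e^{-\kappa}$.

**Objective.** Put $U_j=(7j+5)2^j$ and $W_j=7(j+2)2^j$. Define $f=-\sum_j2^j\rho_j+\sum_kf_k$, where, for $j=\nu(k)$,
$$\begin{aligned}f_k={}&2F_{k,1}+F_k(2\rho_j-1-4D_k)+\sum_{i<j}w_{k,i}\big[1+2^i\rho_j-3\cdot2^i(1-y_{k-2^i})\big]\\&+y_k\big[U_j-W_jD_k-2W_j(2-\rho_j-F_{k,2^j})\big]-\kappa^3\sum_{a,i,b}e_{k,a,i}(b)\,r_{j,a}\,c_{k,i,b}.\end{aligned}\tag{5}$$
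This is a multilinear quadratic polynomial whose coefficients have absolute value at most $n$. For an admissible state, let $g\ge0$ be the largest increase in $f$ from flipping at most one variable while remaining admissible.

**Lemma 5.1.** *For well-formed data, every admissible state satisfies the following.*

*(a) If a decoy of stage $k$ is active, then $g\ge1$. Moreover, $g\ge2^i$ for each child $k-2^i$ whose true cell is inactive.*

*(b) If the true cell of stage $R$ is inactive, then $g\ge1$.*

*Proof.* (Sketch) The guards behave as a binary counter. A guard stays on only with its true row and a column in every group. Until the counter reaches $R$, some flip either clears an obsolete variable or advances the next stage. The full proof is in Appendix B. ∎

### 5.2 The Embedding Step

Define the penalty
$$P=n^2\cdot\#\{\text{conflicting pairs that are on}\}+\sum_k\sum_{i=2}^{2^{\nu(k)}}(n-i)F_{k,i}(1-F_{k,i-1}).$$
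For a state $\xi$, expand $\Psi=\varepsilon f-n^{-6}P$ as $\sum_u\alpha_u\xi_u+\sum_{u<v}\alpha_{uv}\xi_u\xi_v$. All coefficients have absolute value at most $2n^{-4}$.

The game has an agent for each variable, a private *anchor* for each variable, and one more anchor called the *hub*. The remaining agents are *fillers*. With $\omega=1/(8n)$, the only nonzero means are:

| Pair | Mean |
|---|---|
| two anchors | $-1/2$ |
| a variable and her own anchor | $\omega$ |
| variable $u$ and the hub | $\omega+\alpha_u$ |
| variables $u$ and $v$ | $\alpha_{uv}$ |
| a filler and the hub | $\omega$ |

Every valuation is its mean plus $\mathcal N(0,1/\kappa)$ noise conditioned on $[-\frac12,\frac12]$.

A partition *encodes* a state if the anchors are in distinct coalitions, every filler is with the hub, and every variable is with the hub (on) or her own anchor (off). It is *regular* if it encodes an admissible state.

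**Lemma 5.2.** *A regular partition has gap at least $\varepsilon g$. Every other partition has gap at least $n^{-7}$.*

*Proof.* An anchor's positive means sum to at most $1/4$. If she is with another anchor, she gains at least $1/4$ by leaving for an empty coalition. Suppose the anchors are separated. A misplaced filler then gains $\omega$ by joining the hub, and a misplaced variable gains at least $\omega-2n^{-3}$ by joining her anchor.

In an encoding partition, flipping a variable is a deviation whose gain is the change in $\Psi$. Since $P=0$ on admissible states, the first claim follows.

Now take an inadmissible state. Removing a column from group $i$ of stage $k$ changes the double sum in $P$ by
$$-(n-i)(1-F_{k,i-1})+(n-i-1)F_{k,i+1},$$
where $F_{k,0}=1$ and $F_{k,2^{\nu(k)}+1}=0$. This is at most $n^2/4$, so switching off a conflicting variable lowers $P$ by at least $1$. If there is no conflict, some group has $F_{k,i}=1$ and $F_{k,i-1}=0$, and emptying it lowers $P$ by at least $1$. A flip changes $f$ by at most $n^2$. The gain is therefore at least $n^{-6}-\varepsilon n^2\ge n^{-7}$. ∎

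### 5.3 Nash Regret Analysis of Arbitrary Algorithms

Removing the conditioning on the noise changes the law of a run by at most $Tn^2e^{-\kappa/8}$ in total variation. We therefore analyze Gaussian noise, extending the algorithm arbitrarily to out-of-range feedback. Set
$$N=\Big\lfloor\frac n{16\kappa^{11}\varepsilon^2}\Big\rfloor,\qquad N'=\Big\lfloor\frac1{2\kappa^{13}\varepsilon^2}\Big\rfloor,\qquad M=\Big\lfloor\frac{RN}{\kappa^2}\Big\rfloor.$$
Since $N=\Theta(\kappa^9T/n^2)$ and $R=\Theta(n/\kappa^3)$, substitution gives
$$N\le T/2,\qquad N'\ge T/n^3,\qquad M\ge4N,\qquad RM/\kappa=\Omega(T).\tag{6}$$
A stage is active in a regular round if one of its cells is. Consider the run up to its $N'$-th irregular round, or to its end if there is no such round. A stage is *lucky* if its true cell accounts for at least $N$ of the stage's first $M$ active rounds.

**Lemma 5.3.** *For every centralized algorithm, each stage is lucky with probability at most $2/\kappa^2$.*

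*Proof.* (Sketch) After the first group, true and decoy blocks have the same moments of degree below $\kappa$. We show that $N$ adaptive observations of a cell consequently reveal almost nothing about its type. The full proof is in Appendix C. ∎

**Theorem 5.1.** *There is an absolute constant $c>0$ such that, for all $n\ge2$ and $T\ge n^{23}$, every centralized algorithm has*
$$\mathbb E\,\mathcal R^T\ge c\,n^{3/2}\sqrt T/\log^{10}T$$
*on some symmetric ASHG.*

*Proof.* It suffices to prove a bound of $\Omega(\varepsilon T)$.

Suppose first that $n<\kappa^6$, so that $\varepsilon T\le\sqrt T$. Give one pair $\pm1$ valuations with mean $\mu$ or $-\mu$, where $\mu=1/(8\sqrt T)$, and make all other valuations zero. Every partition has gap $\mu$ in one of these two games. By Pinsker's inequality, the two runs are within $1/2$ in total variation. Their expected regrets therefore sum to at least $\mu T/2$.

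Now let $n\ge\kappa^6$ and use the random game above. Call $\ell\in[R]$ *spoiled* if $\ell\in I_k$ for a lucky stage $k$. Each $\ell$ lies in at most $H+1\le\kappa$ intervals. By Lemma 5.3 and Markov's inequality, more than $R/2$ positions are spoiled with probability at most $4/\kappa$. So, also under the bounded noise, with probability at least $1/2$ the data are well formed and at least $R/2$ positions are unspoiled. Fix such a run.

If it has at least $N'$ irregular rounds, its regret is at least $N'n^{-7}\ge\varepsilon T$. If the true cell of stage $R$ is active fewer than $N$ times, Lemmas 5.1(b) and 5.2 give regret at least $\varepsilon T/2$. Assume that neither happens.

Say that a regular round *serves* $\ell$ if some active stage $k$ has $0\le k-\ell\le2g-1$. Each level has at most one active stage, so a round serves at most $2\kappa g$ positions.

Take an unspoiled $\ell$. Let $k$ be the least stage with $\ell\in I_k$ whose true cell is active at least $N$ times. It exists because $R$ qualifies. As $k$ is not lucky, its decoys are active in at least $M-N$ rounds.

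- If $k=\ell$, all these rounds serve $\ell$ by Lemma 5.1(a).
- Otherwise $\ell$ lies in the interval of a child $k-2^i$, so $k-\ell\le2^{i+1}-1$. By minimality of $k$, that child's true cell is active fewer than $N$ times. In at least $M-2N$ of the decoy rounds, Lemma 5.1(a) thus gives $g\ge2^i$, and these rounds serve $\ell$.

Every unspoiled position is therefore served at least $M/2$ times. Summing over regular rounds, $2\kappa\sum_tg_t\ge RM/4$. By Lemma 5.2 and (6), the regret is $\Omega(\varepsilon T)$. Averaging over the hidden data yields a fixed game with this expected regret. ∎

#### 5.3.1 Discussion: The Price of Decentralization

Take $\delta=1/(nT)$ and $L=\lceil\log_2n\rceil$ in Theorem 4.1. Together with Theorem 5.1, this shows that the minimax expected realized Nash regret is $\tilde\Theta(n^{3/2}\sqrt T)$ for $T\ge n^{23}$. The rate is the same with or without a coordinator. In the worst case, decentralization costs at most logarithmic factors.

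## 6 Conclusions and Future Work

We reduced the Nash regret bound for decentralized coalition formation from $\tilde O(n^4\sqrt T)$ to $\tilde O(n^{3/2}\sqrt T)$, made it apply to realized partitions, and showed that both exponents are optimal for that notion.

Several questions remain. We do not know whether the exponent $3/2$ itself is attainable in polynomial time, or without signalling. The threshold $n^{23}$ has not been optimized, and shorter horizons may behave differently. Finally, our lower bound charges for unstable exploration, so it does not determine the sample complexity when exploration is free.

## A Proof of Lemma 4.3

Call each exploration or test an *operation*. There are at most $Q=\bar MLn^{2L+1}$ operations. For each $q\le Q$, independently draw a geometric variable $G_q$ and two infinite sequences of valuation profiles. The $q$-th operation uses the first sequence for its reading and the second for its holdout measurement. No sequence is used twice, so this generates the operations of DSLS with the correct law.

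Define the *ideal run* on the same space by omitting steps 2 and 3 of every test, so that every test takes its reading. The ideal run is a function of the $G_q$ and the first sequences only. We establish three events for it.

**Readings and thresholds.** By (2), all readings are accurate and all $G_q\le\Lambda$, except with probability $Q(2e^{-\Lambda}+2^{-\Lambda})$. On this event $2\eta_k\le\Theta\le\varepsilon_k-\eta_k$ in every test, so the ideal run satisfies (a).

**Holdout estimates.** Condition on the ideal run, and compute the holdouts and estimates $\hat y$ along its sequence of tests. Whether a test extends a holdout depends only on the vectors $\psi$. Hence all holdout vectors are now fixed, while their measurement errors $\zeta_s$ remain independent. After step 2 we have $\|\psi\|_{V^{-1}}\le1$. Writing $d^{(i)}=(d_{ij})_{j\ne i}$,
$$\hat y-d_i(x)=\sum_s(\psi^\top V^{-1}\psi_s)\zeta_s-\lambda\psi^\top V^{-1}d^{(i)}.$$
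The last term has absolute value at most $\sqrt{\lambda n}=\eta_k/2$. The squared coefficients in the sum total at most $\psi^\top V^{-1}\psi\le1$. By (2), every estimate satisfies $|\hat y-d_i(x)|\le\eta_k$, except with probability $2Qe^{-\Lambda}$.

**Close tests.** Call an ideal test *close* if $|y-p|>\Theta-4\eta_k$. Given the past and $y$, there is an integer $m$ such that the test fails exactly when $G\ge m$ and is close exactly when $G\ge m-1$. A close test therefore fails with conditional probability at least $1/2$. The ideal run has at most $\bar M$ failures. So it has more than $8\bar M$ close tests with probability at most $\Pr[\mathrm{Bin}(8\bar M,\frac12)\le\bar M]\le e^{-\bar M}$.

For large $C_0$, the three events hold together with probability at least $1-\delta$. On their intersection, $|y-\hat y|\le2\eta_k$ in every test. A test passed in step 3 then has $|y-p|\le\Theta$, so it also passes in the ideal run. By induction, the two runs have the same operations, outcomes and records. This proves (a).

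A test that reaches step 4 is close, so tests take at most $8\bar M$ readings. Each holdout insertion at least doubles $\det V$. Since $1/\lambda\le4nT$, a holdout of length $r$ satisfies $2^r\le(1+8rnT)^n$. This fails at $r=n\Lambda$. The $n$ holdouts of a scale thus contain at most $\bar M$ measurements, which proves (b). ∎

## B Proof of Lemma 5.1

Call a stage *open* if a variable it owns is on, and *current* if $D_k=0$. The intervals $I_k$ are dyadic. All members of $\mathrm{Pre}(k)$ and $\mathrm{Anc}(k)$ have level above $\nu(k)$, and the intervals of $\mathrm{Pre}(k)$ partition $(0,k-2^{\nu(k)}]$. We use three consequences.

- **(F1)** If $u$ is a child of $k$, or $k\in\mathrm{Pre}(u)$, then $D_u\ge D_k$. Indeed, $\mathrm{Pre}(k)\subseteq\mathrm{Pre}(u)$. Also, for $p\in\mathrm{Anc}(k)$, the interval $I_p$ contains $(k-2^{\nu(k)},k+2^{\nu(k)}]$, so $p\in\mathrm{Anc}(u)$.
- **(F2)** Two stages $k<k'$ of one level are never both current. The member of $\mathrm{Pre}(k')$ whose interval contains $k$ belongs to $\mathrm{Anc}(k)$.
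- **(F3)** For $k\ge2$, the children of $k$ together with $\mathrm{Pre}(k)$ form the set $\{k-1\}\cup\mathrm{Pre}(k-1)$.

The *field* of a variable is the value of $f$ with it on minus the value with it off. Let $j=\nu(k)$, and suppose no other stage of level $j$ is open. By (5), the fields are
$$\begin{aligned}
r_{j,a}:&\quad-1-\sum_{i<j}2^i(1-w_{k,i})+2F_k+2W_jy_k-h_a,\\
c_{k,i,b}:&\quad2\cdot\mathbb 1[i=1]+2\rho_j-1-4D_k+2W_jy_k\mathbb 1[i=2^j]-\kappa^3\sum_ae_{k,a,i}(b)r_{j,a},\\
w_{k,i}:&\quad1+2^i\rho_j-3\cdot2^i(1-y_{k-2^i}),\\
y_k:&\quad U_j-W_jD_k-2W_j(2-\rho_j-F_{k,2^j})+3\cdot2^jw_{k+2^j,j}+S^+-S^-.
\end{aligned}$$
Here $h_a=\kappa^3\sum_{i,b}e_{k,a,i}(b)c_{k,i,b}$, and the key term in the last line is absent for $k=R$. The quantities $S^+$ and $S^-$ sum $4F_u+W_{\nu(u)}y_u$ over the stages $u$ with $k\in\mathrm{Pre}(u)$ and $k\in\mathrm{Anc}(u)$, respectively.

These stages $u$ have level below $j$, and each level has at most one open stage. Since $\sum_{i<j}W_i=7j2^j$,
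$$0\le S^\pm\le(7j+4)2^j.\tag{7}$$
For a decoy, at least $F_k/\kappa^2$ of the first $F_k$ blocks are all ones, so $h_a\ge\kappa F_k$. A key's field is at least $1$ if the corresponding child's guard is on, and at most $-2^i$ otherwise. Switching off a row, a key, a guard, or the column in a stage's last occupied group always preserves admissibility.

**Claim.** *If $y_k=1$ and $g<2^j$, then the true cell of $k$ is active.*

If $\rho_j=0$ or $F_k<2^j$, the guard's field is at most $U_j-2W_j+(7j+7)2^j=-16\cdot2^j$. So a row is on and $F_k=2^j$. If it were a decoy row, its field would be at most $(14j+30-\kappa)2^j\le-2^j$. This proves the claim.

**Part (a).** Let a decoy of $k$ be active. If $y_k=1$, the claim gives $g\ge2^j$ and we are done. Otherwise the row's field is at most $-1-\sum_{i<j}2^i(1-w_{k,i})$, so $g\ge1$. If $g<2^i$, this field forces $w_{k,i}=1$. The key's field then forces $y_{k-2^i}=1$. By the claim, that child's true cell is active.

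**Part (b).** Assume $g<1$. By the claim, it suffices to show that $y_R=1$.

First, every stage whose guard is on is current. Otherwise take the largest $k$ with $y_k=1$ and $D_k\ge1$. By (F1) and maximality, no guard contributes to $S^+$. The field of $y_k$ is then at most $U_j-W_j+7\cdot2^j=-2^{j+1}$, a contradiction.

Second, a stage that is not current is not open. Its guard is off, so its last column would have field at most $-1$. Its children's guards are off by (F1), so its keys are off as well.

Suppose $y_R=0$. Let $k-1$ be the largest stage whose guard is on, with $k=1$ if there is none, and let $j=\nu(k)$. By (F3), stage $k$ is current and all its children's guards are on. By (F2), no other stage of level $j$ is open. Thus all keys of $k$ are on, since they have field at least $1$. By part (a), no decoy of $k$ is active. In each remaining case, an admissible flip gains at least $1$:

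| State of stage $k$ and level $j$ | Flip |
|---|---|
| $F_k=0$, a row is on | switch off that row |
| $F_k=0$, no row is on | switch on a column of the first group |
| $F_k=1$, no row is on | switch on the true row |
| $F_k\ge2$, no row is on | switch off the last column |
| $1\le F_k<2^j$, the true row is on | switch on a column of the next group where the true block is zero |
| $F_k=2^j$, the true row is on | switch on $y_k$, gaining at least $U_j-S^-\ge2^j$ by (7) |

This contradicts $g<1$. ∎

## C Proof of Lemma 5.3

Fix a stage $k$. Let $\mathbb P_a$ be the law of the run given $a_k=a$. Let $\mathbb P_0$ be its law when all cells of stage $k$ are generated as decoys. Let $E_a$ be the event that $(k,a)$ accounts for at least $N$ of the first $M$ active rounds of the stage, before the $N'$-th irregular round. Then $\sum_a\mathbb P_0(E_a)\le M/N$. It suffices to prove that $\mathbb P_a(E_a)\le\mathbb P_0(E_a)+\kappa^{-2}$, because averaging over $a$ then gives at most $M/(NR)+\kappa^{-2}\le2\kappa^{-2}$.

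Stop the run after the $N$-th active round of $(k,a)$, the $N'$-th irregular round, or round $T$, whichever comes first. The stopped transcript determines $E_a$. We pass from $\mathbb P_0$ to $\mathbb P_a$ by changing the law of one block of $(k,a)$ at a time. For each change, condition on the other blocks and the algorithm's coins, and denote the remaining block by $e$.

**A Gaussian shift.** In a regular round, only the feedback in the hub's coalition can depend on $e$, and only if $(k,a)$ is active. This coalition has $m\ge n/2$ members. Its feedback has covariance
$$\kappa^{-1}\big((m-2)I+\mathbf 1\mathbf 1^\top\big)\succeq\frac n{4\kappa}I.$$
The block shifts the means of one row and at most one column, each by at most $\kappa^3\varepsilon$. After whitening, the shift has squared norm at most $8\kappa^7\varepsilon^2/n$.

In an irregular round, we add all individual valuations to the transcript. The whitened shift then has squared norm at most $\kappa^9\varepsilon^2$.

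Let $\mathbb E^\circ$ denote expectation when $e=0$, and let $\zeta_t$ be the standard Gaussian innovations under that law. The whitened shift in round $t$ is $A_te$, where the matrix $A_t$ is determined by the past and vanishes after stopping. By the choice of $N$ and $N'$, we have $\sum_t\|A_te\|^2\le\kappa^{-4}$ for every transcript and every $e\in\{0,1\}^{\kappa^2}$. For $s\in\mathbb C$, define
$$\mathcal L(s,e)=\exp\Big(s\sum_t\langle A_te,\zeta_t\rangle-\frac{s^2}2\sum_t\|A_te\|^2\Big).$$
Then $\mathcal L(1,e)$ is the likelihood ratio of the stopped transcript, and $\mathbb E^\circ\mathcal L(s,e)=1$ for real $s$.

**The first block.** Changing it from all ones to all zeros costs at most $\kappa^{-4}/2$ in Kullback–Leibler divergence. By Pinsker's inequality, it costs at most $\kappa^{-2}/2$ in total variation.

**The later blocks.** Let $p(e)$ be a polynomial of degree below $\kappa$. Its average over uniform placements of $Z^2$ zeros is a polynomial $\bar p(Z)$ of degree below $2\kappa$. Its $2\kappa$-th finite difference vanishes:
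$$\sum_{z=-\kappa}^{\kappa}(-1)^z\binom{2\kappa}{\kappa+z}\bar p(z)=0.$$
Each parity of $Z$ has probability $1/2$, so $p$ has the same mean under the true and decoy laws.

Expand $\mathcal L(s,e)=\sum_{r\ge0}p_r(e)s^r$. For a fixed transcript, $p_r$ is a polynomial in $e$ of degree at most $r$. The terms with $r<\kappa$ therefore cancel between the two laws. For $|s|=2$,
$$\mathbb E^\circ|\mathcal L(s,e)|=\mathbb E^\circ\Big[\mathcal L(\mathrm{Re}\,s,e)\exp\Big(\frac{(\mathrm{Im}\,s)^2}2\sum_t\|A_te\|^2\Big)\Big]\le\exp(2\kappa^{-4})\le2.$$
Cauchy's integral formula gives $\mathbb E^\circ|p_r(e)|\le2^{1-r}$. Changing this block thus costs at most $\sum_{r\ge\kappa}2^{1-r}=2^{2-\kappa}$ in total variation.

The cell has at most $R$ blocks. The total distance is at most $\kappa^{-2}/2+R\,2^{2-\kappa}\le\kappa^{-2}$, as required. ∎
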